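# The Exact Time Horizon of the Mean Field Limit of Multilayer Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen and Pham proved that a wide network with $L$ layers follows its mean field limit during training. Their bounds reach time $T$ when the width is $\exp(T^{C^L})$. We determine the optimal exponent of $T$. For their full class of learning dynamics with bounded initialization, it is $2^L-1$. For fully-connected networks trained by stochastic gradient descent on a nonnegative loss, it is $L$. Thus, in the worst case, a network of width $n$ follows its limit for a time of order $(\log n)^{1/L}$ and no longer.

The latter lower bound holds with a convex loss, four data points and an i.i.d. initialization, and it applies to every deterministic approximation of the network. One fixed $\tanh$ network attains the horizon up to a power of $\log\log n$. We also determine how the horizon depends on the tails of the initial weights.

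## 1 Introduction

The mean field (MF) limit replaces the training of a wide neural network by a deterministic evolution. Its main applications, such as global convergence, concern large times. They apply to a finite network only if that network is still close to the limit at those times. We study how the width needed for this depends on the training time and the depth.

### 1.1 Width and training time: a brief overview

For two-layer networks of width $n$, Mei, Misiakiewicz and Montanari [MMM19] bound the finite-width error at time $T$ by about $e^{KT}/\sqrt n$ when the output weights are frozen. When these weights are trained, the factor becomes $e^{KT^3}$. Nguyen and Pham treat arbitrary depths, and a class of learning dynamics that contains stochastic gradient descent (SGD).

**Theorem 1** ([NP20, Propositions 22 and 23], informal). *Consider $L$ layers, minimal width $n$, step size $\epsilon$ and a bounded initialization. Up to logarithmic factors, the distance between the network and its MF limit on $[0,T]$ is at most*
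$$(n^{-1/2}+\epsilon^{1/2})\exp(KT^{\bar K}),\qquad \bar K\le C^L .$$

Their main result [NP20, Theorem 15] extends the approximation to sub-Gaussian initializations. Theorem 1 covers times up to $(\log n)^{1/\bar K}$. A saddle point of bounded curvature amplifies sampling noise only in time $\log n$, so the usual instability leaves open whether depth should enter the exponent at all.

### 1.2 The role of depth: the challenge and our contributions

Depth enters through the growth of the weights. Under gradient flow each layer can reach norm $\sqrt T$. A perturbation of the first layer crosses the other $L-1$ layers twice, once in each pass, which suggests a growth rate $T^{L-1}$.

An upper bound of this order must handle individual neurons whose weights far exceed the norm of their layer. A lower bound must make all the relevant weights grow at full speed with a bounded supply of risk, while preserving an unstable direction. We obtain both bounds.

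- **(Sections 3, 4 and 5)** For SGD with a bounded or sub-Gaussian initialization, the width $N(T)$ needed to reach time $T$ satisfies $\log N(T)\asymp T^L$. This is a case of one formula that covers general tails. Below this width, two independent runs can make different predictions.
- **(Section 6)** At every depth, a fixed $\tanh$ network with a fixed data distribution leaves its MF limit permanently at time $(\log n)^{1/L+o(1)}$.
- **(Section 7)** In the generality of Theorem 1, the optimal exponent is $\bar K=2^L-1$. The exponential dependence on $L$ is therefore necessary in that class, although it is absent for SGD.

Section 8 discusses related work and the origin of the techniques.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$. The norm of $L^q$ is $\|\cdot\|_q$. For a finite array, $\|\cdot\|$ is the root mean square of the entries; for a collection of layers, squared norms are added. The positive constants $K$ (large) and $\kappa$ (small) may change between lines. They depend only on $L$ and on $K_0,Q$ below, as do the constants implicit in $\asymp$. Throughout, $L\ge2$, $T\ge1$ and
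$$R=T^{1/2},\qquad \Theta=T^{L/2}.$$

## 2 The Framework

### 2.1 Multilayer network and mean field limit

We use the fully-connected model of [NP20, Section 7], with constant learning rates and with the output activation absorbed into the loss $\ell$. Let $(\Omega_i,P_i)$, $i\in[L]$, be probability spaces with $\Omega_L=\{1\}$, and let $C_i\sim P_i$ be independent. The parameter $W$ consists of $w_1:\Omega_1\to\mathbb R^d$ and $w_i:\Omega_{i-1}\times\Omega_i\to\mathbb R$ for $i\ge2$.

For a data point $z=(x,y)$, the forward pass is
$$H_1(c_1)=\langle w_1(c_1),x\rangle,\qquad H_i(c_i)=\mathbb E_{C_{i-1}}\big[w_i(C_{i-1},c_i)\varphi_{i-1}(H_{i-1}(C_{i-1}))\big],$$
and the prediction is $H_L$. The backward pass is
$$\Delta_L=\partial_2\ell(y,H_L),\qquad B_i(c_i)=\mathbb E_{C_{i+1}}\big[w_{i+1}(c_i,C_{i+1})\Delta_{i+1}(C_{i+1})\big],\qquad \Delta_i=B_i\,\varphi_i'(H_i).$$
The gradients are $G_1=\Delta_1x$ and $G_i(c_{i-1},c_i)=\Delta_i(c_i)\varphi_{i-1}(H_{i-1}(c_{i-1}))$. An *MF limit* is a solution, locally bounded in $L^2$, of
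$$w_i(t)=w_i^0-\int_0^t\mathbb E_Z[G_i(s,Z)]\,ds,$$
where $Z=(X,Y)$ follows the data distribution.

A finite network uses the same formulas with the uniform measures on $[n_i]$, where $n_L=1$. Its quantities are written in bold. Each SGD step subtracts $\epsilon\mathbf G$, evaluated at a fresh sample, and $\mathbf W(t)$ is the state after $\lfloor t/\epsilon\rfloor$ steps. We take $\epsilon\le1$, and $\epsilon=0$ denotes gradient flow.

To initialize, sample all $C_i(j)\sim P_i$ independently and set
$$\mathbf w_1(0,j)=w_1^0(C_1(j)),\qquad \mathbf w_i(0,j,k)=w_i^0(C_{i-1}(j),C_i(k))+\zeta_i(j,k).$$
The variables $\zeta_i(j,k)$ are centered, independent of each other and of the neurons, and $\zeta_L=0$. The choice $\zeta=0$ is the neuronal embedding of [NP20]. Allowing $\zeta\ne0$ also covers i.i.d. initializations, by taking $w_i^0$ constant for $1<i<L$.

### 2.2 Preliminaries

Fix a continuous nondecreasing function $Q:[0,\infty)\to[1,\infty)$ with $\sup_s Q(2s)/Q(s)<\infty$.

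**Assumption 1 (Regularity).** The functions $\varphi_i$, $\varphi_i'$ and $\partial_2\ell(y,\cdot)$ are $K_0$-bounded and $K_0$-Lipschitz. Moreover $|X|\le K_0$, $\ell\ge0$ and $\mathbb E\,\ell(Y,0)\le K_0$.

**Assumption 2 (Initialization).** For all $i$ and $q\ge1$, we have $\|w_i^0\|_q\le K_0Q(q)$. Also $\|\zeta_i(j,k)\|_4\le K_0$.

For $0<p\le\infty$, put $Q_p(q)=(1+q)^{1/p}$, which corresponds to tails $\exp(-|w|^p)$. The case $p=2$ is the sub-Gaussian assumption of [NP20], under which the MF limit exists and is unique [NP20, Theorem 7]. The case $p=\infty$ describes bounded weights.

A *problem* consists of data, loss, activations and initialization satisfying these assumptions, together with an MF limit. Let $\bar W(t)$ be that limit evaluated at the sampled neurons, with $\zeta$ added, so that $\bar W(0)=\mathbf W(0)$. Define
$$D(t)=\|\mathbf W(t)-\bar W(t)\|,\qquad \mathcal E_T=\sup_{t\le T}\mathbb E\Big[1\wedge\big(D(t)+\mathbb E_X|\mathbf H_L(t,X)-H_L(t,X)|\big)\Big].$$
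Finally, let $n=\min_{i<L}n_i$ and $\rho=n^{-1/2}+\epsilon^{1/2}$.

## 3 Main Result: The Width Needed to Reach Time $T$

Both bounds are expressed through the increasing concave function
$$F_T(s)=\int_0^s\frac{dq}{\Theta+Q(q)}.$$

**Theorem 2 (Upper bound).** *For every problem, either $\mathcal E_T\le\rho$ or*
$$F_T\big(\log(1/\rho)\big)-F_T\big(\log(1/\mathcal E_T)\big)\le K\Theta .$$
*In particular, if $Q=Q_2$ and $\rho\le1$, then*
$$\mathcal E_T\le\rho\exp\Big(KT^L+KT^{L/2}\sqrt{\log(1/\rho)}\Big).$$
*If $Q=Q_\infty$, then $\mathcal E_T\le\rho\exp(KT^L)$.*

**Theorem 3 (Lower bound).** *Given $L$ and $Q$, there are $K_0,T_0,\kappa>0$ and $\eta\in(0,1)$ with the following property. For every $T\ge T_0$ there is a problem with a convex loss and four data points in $\mathbb R^3$, among them an input $e_3$ of probability at least $0.3$, such that whenever*
$$n_1\ge T^{3L}\qquad\text{and}\qquad F_T(\log n_1)\le\kappa\Theta,$$
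*we have, for arbitrary $n_2,\dots,n_{L-1}$ and all sufficiently small $\epsilon$,*
$$\mathbb P\big(|\mathbf H_L(T,e_3)|\le\eta\big)\ge0.4,\qquad \mathbb P\big(\mathbf H_L(T,e_3)\ge3\eta\big)\ge0.4 .$$
*For $Q=Q_\infty$, the initialization is i.i.d.*

The conclusion rules out every deterministic approximation of the prediction. In particular, it gives $\mathcal E_T>\eta/10$.

Fix $K_0$ and $\eta$ as in Theorem 3. Let $N(T)$ be the least $N$ such that $\mathcal E_T\le\eta/10$ for all problems, all widths with $n\ge N$, and all $0<\epsilon\le1/n$.

**Corollary 4.** *For large $T$, we have $F_T(\log N(T))\asymp T^{L/2}$ if $\int^\infty dq/Q(q)=\infty$, and $N(T)=\infty$ otherwise. For $Q=Q_p$, this gives:*

| Tail exponent | Required width | Horizon at width $n$ |
|---|---|---|
| $2\le p\le\infty$ | $\log N(T)\asymp T^L$ | $(\log n)^{1/L}$ |
| $1<p<2$ | $\log N(T)\asymp T^{Lp/(2p-2)}$ | $(\log n)^{(2p-2)/(Lp)}$ |
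| $p=1$ | $\log\log N(T)\asymp T^{L/2}$ | $(\log\log n)^{2/L}$ |

*Proof.* Suppose that $n$ is large, $\epsilon\le1/n$ and $\mathcal E_T>\eta/10$. Then $\rho\le n^{-1/3}$, so Theorem 2 and concavity give $F_T(\log n)\le K\Theta$. Theorem 3 gives the opposite bound. Its two conditions are compatible because $F_T(s)\le s/\Theta$. If $\int^\infty dq/Q(q)<\infty$ and $T$ is large, its second condition holds at every width.

For $p>1$, the table follows from $F_T(s)\asymp s/(\Theta+s^{1/p})$. For $p=1$, it follows from $F_T(s)=\log(1+s/(\Theta+1))$. ∎

At every depth, $p=2$ is thus the smallest tail exponent with the same horizon as bounded weights.

## 4 Proof of Theorem 2

**High-level idea of the proof.** A neuron's pre-activation changes through its own incoming weights and through the earlier layers. The earlier layers can amplify an error, but their effect on each neuron has a pointwise bound. We keep the two effects separate, so that the tails of the initialization multiply only the first.

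### 4.1 A priori estimates

For $t\le T$ and $i\ge2$, the function $|w_i(t)|$ is bounded by $w_i^*=|w_i^0|+\int_0^T|\partial_tw_i|\,dt$. For $i<L$, let $a_i(c)=\|w_{i+1}^0(c,\cdot)\|_2$. Jensen's inequality gives $\|a_i\|_q\le K_0Q(q)$ for $q\ge2$.

**Lemma 5.** *We have $\|w_i^*\|_2\le KR$. For $t\le T$ and $i<L$,*
$$|B_i(t,z,c)|\le B_i^*(c):=KR^{L-i-1}\big(a_i(c)+R^{L-i+1}\big).$$
*Moreover $\|w_i^*\|_8$ and $\|B_i^*\|_8$ are at most $KT^K$, and $\|B_i^*w_i^*\|_2\le KR^{2(L-i)+1}$ for $1<i<L$.*

*Proof.* The velocities are locally bounded in $L^2$, so Fubini's theorem permits differentiating the forward pass one layer at a time. This gives
$$\frac d{dt}\mathbb E\,\ell(Y,H_L)=-\|\partial_tW\|_2^2 .$$
The initial risk is at most $K$, and the risk is nonnegative. Hence we have the energy bound
$$\int_0^T\|\partial_tW\|_2\,dt\le K\sqrt T.\tag{1}$$
It yields $\|w_i^*\|_2\le KR$, and then $\|\Delta_i\|_2\le KR^{L-i}$ by Cauchy–Schwarz.

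Since $\varphi_i$ is bounded, $\|w_{i+1}(t,c,\cdot)\|_2\le a_i(c)+KTR^{L-i-1}$. This proves the bound on $B_i$. The bounds in $L^8$ follow from $w_i^*\le|w_i^0|+KTB_i^*$, with $B_L^*=K$.

Finally, for a sufficiently large constant $q$,
$$\|a_iw_i^*\|_2\le T\|w_i^*\|_2+T^{-q}\|a_i^{q+1}\|_4\|w_i^*\|_4\le KR^3 .$$
Since $R^2\le R^{L-i+1}$, the last claim follows. ∎

Bars denote MF quantities evaluated at the sampled neurons. We also evaluate $a_i,B_i^*,w_i^*$ there when taking empirical norms. Let $\omega_i(k)=\|\bar w_i(\cdot,k)\|$, and define the sampling errors
$$r_i^H(k)=\frac1{n_{i-1}}\sum_j\bar w_i(j,k)\varphi_{i-1}(\bar H_{i-1}(j))-\bar H_i(k),\qquad r_i^B(j)=\frac1{n_{i+1}}\sum_k\bar w_{i+1}(j,k)\bar\Delta_{i+1}(k)-\bar B_i(j).$$
Let $r=r(t,z)$ be the sum of their norms.

**Lemma 6.** *For $t\le T$ we have $\mathbb E\,r(t,z)\le KT^K/\sqrt n$. There is an event $\mathcal G$, determined by the initialization, with $\mathbb P(\mathcal G^c)\le KT^K/n$, on which for all $t\le T$*
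$$\|\bar w_i\|\le KR\quad(i\ge2),\qquad \|B_i^*\omega_i\|\le KR^{2(L-i)+1}\quad(1<i<L).$$

*Proof.* We have $r_{L-1}^B=0$. Conditionally on the neuron at which it is evaluated, every other sampling error is an average of at least $n$ independent centered terms. Their second moments are at most $KT^K$ by Lemma 5.

For the second claim, consider the arrays $(w_i^*+|\zeta_i|)^2$ and $(B_i^*)^2(w_i^*+|\zeta_i|)^2$. Their means are at most $KR^2$ and $KR^{4(L-i)+2}$. Entries sharing no hidden neuron are independent, so the average of each array has variance at most $KT^K/n$. Apply Chebyshev's inequality. ∎

### 4.2 Stability of the gradient

**Lemma 7.** *Suppose that $\mathcal G$ holds and $D(t)\le1$. Put $D_r=D(t)+r(t,z)$. There are nonnegative arrays $d_i$ with $\|d_i\|\le KD_r$ such that*
$$\|\mathbf G-\bar G\|\le\frac{K\Theta}{T}\Big(\Theta D_r+\sum_{i<L}\|a_i(1\wedge d_i)\|\Big).$$
*Also $|\mathbf H_L-H_L|\le KR^{L-1}D_r$ and $\|\mathbf G\|\le KR^{L-1}$.*

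*Proof.* Since $\|\mathbf w_i\|\le KR$ for $i\ge2$, we have $\|\boldsymbol\Delta_i\|\le KR^{L-i}$. This bounds $\mathbf G$. Write $\delta$ for the difference between a bold quantity and its barred counterpart.

*Forward pass.* Set $d_1=K|\delta w_1|$ and $d_i(k)=K\|\delta w_i(\cdot,k)\|+|r_i^H(k)|$. By Cauchy–Schwarz,
$$|\delta H_i(k)|\le d_i(k)+K\omega_i(k)\|\delta H_{i-1}\|,\tag{2}$$
where the last term is absent for $i=1$. Consequently $\|\delta H_i\|\le KR^{i-1}D_r$.

*Backward pass.* Let $\Lambda=\sum_{i<L}\|a_i(1\wedge d_i)\|$. We have
$$|\delta\Delta_i|\le K|\delta B_i|+KB_i^*(1\wedge|\delta H_i|),\qquad \|\delta B_i\|\le KR\|\delta\Delta_{i+1}\|+KR^{L-i-1}D_r .$$
By (2) and Lemma 6,
$$\|B_i^*(1\wedge|\delta H_i|)\|\le KR^{L-i-1}\Lambda+KR^{2(L-i)}D_r+KR^{2(L-i)+1}R^{i-2}D_r .$$
Both coefficients of $D_r$ are at most $KR^{2L-i-1}$. Starting from $|\delta\Delta_L|\le KR^{L-1}D_r$, backward induction gives
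$$\|\delta\Delta_i\|\le KR^{2L-i-1}D_r+KR^{L-i-1}\Lambda .$$
Finally, $\|\delta G_i\|\le K\|\delta\Delta_i\|+K\|\boldsymbol\Delta_i\|\,\|\delta H_{i-1}\|$, again without the last term for $i=1$. Thus $\|\delta G\|\le KR^{2L-2}D_r+KR^{L-2}\Lambda$, which is the claim. ∎

### 4.3 Concluding the proof

**Step 1: An integral inequality.** Let $u(t)=\mathbb E[1\wedge\sup_{s\le t}D(s)]$ and $\tau=\inf\{t:D(t)>1\}$. On $\mathcal G$, for $t\le\tau\wedge T$,
$$D(t)\le\int_0^t\mathbb E_Z\|\mathbf G(s,Z)-\bar G(s,Z)\|\,ds+\|\mathcal M(t)\|+K\epsilon R^{L-1}.\tag{3}$$
Here the last term accounts for the incomplete step. The martingale $\mathcal M$ sums the centered SGD increments of steps that start before $\tau$, and is set to zero outside $\mathcal G$. Its increments are bounded by $K\epsilon R^{L-1}$. Doob's inequality gives $\mathbb E\sup_{t\le T}\|\mathcal M(t)\|\le KR^{L-1}\sqrt{\epsilon T}$.

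For $q\ge2$, Hölder's inequality gives
$$\|a_i(1\wedge d_i)\|\le\|a_i^q\|^{1/q}\,\|d_i\|^{1-1/q}.$$
Choose $u_0=KT^K\rho$ large enough to dominate the sampling errors, $\mathbb P(\mathcal G^c)$ and the last two terms of (3) in expectation. A second use of Hölder's inequality gives
$$\mathbb E\big[\mathbf 1_{\mathcal G\cap\{s<\tau\}}\|a_i(1\wedge d_i)\|\big]\le KQ(2q)\,(u(s)+u_0)^{1-1/q}.$$

Define the nondecreasing function $\chi(v)=\Theta v+\inf_{q\ge2}Q(q)v^{1-1/q}$. Since $D$ is right-continuous, $1\wedge\sup_{s\le t}D(s)\le\sup_{s\le t\wedge\tau}D(s)$. Lemma 7 and (3) now give
$$u(t)+u_0\le U(t):=2u_0+\frac{K\Theta}T\int_0^t\chi(u(s)+u_0)\,ds .$$

**Step 2: Integration.** Put $\lambda=\log(1/U)$. While $\lambda\ge2$, the choice $q=\lambda$ gives
$$-\lambda'\le\frac{K\Theta}{T}\big(\Theta+Q(\lambda)\big).$$
It follows that $F_T(\lambda(0)_+)-F_T(\lambda(T)_+)\le K\Theta$.

By Lemma 7, $\mathcal E_T\le KT^KU(T)$, and $U(0)=KT^K\rho$. The factors $KT^K$ shift the logarithms by at most $K\Theta^2$. Since $F_T'\le1/\Theta$, this changes $F_T$ by at most $K\Theta$, proving the first assertion. For the other two, bound $F_T'$ from below by its value at $\log(1/\rho)$. ∎

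**Remark 8.** If $\int^\infty dq/Q(q)=\infty$, the MF limit exists and is unique. Indeed, the proof of Lemma 7 compares two MF solutions with $r=0$, since both satisfy (1). Their velocities differ by at most $K(\Theta/T)\chi(D)$, where $D$ is their distance in $L^2$. Step 2 shows that $\sup_{t\le T}D(t)\to0$ as $D(0)\to0$, which gives uniqueness. It also shows that the solutions with truncated initializations converge together with their velocities, which gives existence.

## 5 Proof of Theorem 3

**High-level idea of the proof.** One input drives the upper weights to order $\sqrt T$. A second drives the outgoing weights of a small group of first-layer neurons to order $\Theta$. A third places these neurons at an unstable equilibrium, with growth rate at least of order $T^{L-1}$.

The fourth input passes a sampling imbalance to this group. Neurons with the largest outgoing weights escape first, and their escape enlarges the imbalance seen by the others. If the initial imbalance has the opposite sign, none escapes.

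We use Kamke's comparison theorem [Smi95, Chapter 3]: on a convex domain, a $C^1$ system with continuous time dependence and nonnegative off-diagonal partial derivatives preserves the coordinatewise order. In this section $T$ is large and $n$ denotes $n_1$.

### 5.1 Construction

**Data and loss.** The inputs $e_1,e_2,e_3$ have labels $T^{-1/2},1,1$, and each has probability $\nu=(1-1/T)/3\ge0.3$. The input $-e_3$ has label $0$ and probability $1/T$. The loss is
$$\ell(y,h)=\log(1+e^{-yh})\quad(0<y\le1),\qquad \ell(0,h)=\int_0^h(1\wedge s_+)\,ds .$$

**Activations.** For $2\le i<L$, let $\varphi_i=\varphi$ be the odd function with
$$\varphi'(h)=\max\big\{1\wedge(2-|h|),\;T^{-1/2}e^{-|h|/\sqrt T}\big\}.$$
Then $|\varphi|\le3$, $0<\varphi'\le1$, and $\varphi(h)=h$ on $[-1,1]$.

Fix a smooth, compactly supported $\varphi_1$ with $|\varphi_1|\le1$, taking the following values with zero derivative:
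$$\varphi_1(0)=\varphi_1(4)=\varphi_1(5)=0,\qquad\varphi_1(1)=\varphi_1(-4)=1,\qquad\varphi_1(-5)=-1 .$$
Write $f(v)=\varphi_1(2+v)$ and $g(v)=\varphi_1(-2-v)$. On $[0,1]$ we require:

- $f'\ge0$, $f'(1)=0$, and $f(v)=v^2/2$ for $v\le1/2$;
- $g(v)\ge-v$, with $g(v)=-v$ for $v\le1/4$ and $g(v)=1$ for $v\ge1/2$.

**Initialization.** All weights in layers $i\ge3$ equal $2$. All weights leaving first-layer neuron $j$ equal a number $A_j$. Let $m\in(0,1]$ be chosen below, and put $m_k=me^{-2^k}$ for $k\ge0$. First-layer neurons are drawn independently:

- With probability $m_k$, the neuron is *mobile of type $k$*: $w_1=(0,1,2)$ and $A_j=Q(2^k)$.
- Otherwise it is *anchored*, with $A_j=1$ and a uniform sign $s_j$. We set $w_1=(1,0,4)$ if $s_j=1$, and $w_1=(1,0,5)$ if $s_j=-1$.

Assumption 1 holds uniformly in $T$. The doubling property of $Q$ gives $Q(s)\le KQ(q)e^{s/(2q)}$. Therefore $\sum_ke^{-2^k}Q(2^k)^q\le(KQ(q))^q$, and Assumption 2 holds uniformly in $m$. If $Q=Q_\infty$, then $A_j=1$ for all $j$ and the initialization is i.i.d.

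### 5.2 Analysis of the gradient flow

**Step 1: Reduced equations.** Neurons within each layer $i\ge2$ remain identical. Denote the common weight of layer $i\ge3$ by $w_i$, and put $S=w_3\cdots w_L$, with $S=1$ if $L=2$. We drop the bold type.

Let $\hat m_k$ and $\mu$ be the fractions of type-$k$ and anchored neurons. Let $\iota=n^{-1}\sum s_j$, the sum being over anchored neurons. Define
$$\alpha_a=-\nu\Delta_2(e_a),\qquad\beta=\Delta_2(-e_3)/T,\qquad I=\int_0^t\alpha_1,\qquad J=\int_0^t\beta .$$
An anchored neuron keeps its incoming weight and has $A_j=1+I-s_jJ$. A neuron of type $k$ has incoming weight $(0,1,2+v_k)$ and outgoing weight $A^{(k)}$, where
$$\dot A^{(k)}=\Phi_t(v_k),\qquad\dot v_k=A^{(k)}\Phi_t'(v_k),\qquad\Phi_t=\alpha_2+\alpha_3f-\beta g .\tag{4}$$
The second-layer pre-activations are
$$H_2(e_1)=\mu(1+I)-\iota J,\qquad H_2(e_2)=\sum_k\hat m_kA^{(k)},\qquad H_2(e_3)=\sum_k\hat m_kA^{(k)}f(v_k),$$
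$$H_2(-e_3)=\iota(1+I)-\mu J+\sum_k\hat m_kA^{(k)}g(v_k).\tag{5}$$

Suppose that $\iota\le0$, and solve these equations with $\beta=0$ and $v_k=0$. Then $w_i$, $A^{(k)}$ and $I$ are nondecreasing, and (5) is nonpositive. The fourth input contributes no gradient, so by uniqueness this is the actual flow. Hence
$$H_L(T,e_3)=0\quad\text{with probability at least }1/2.\tag{6}$$
The same solution with $\iota=0$ and $\hat m_k=m_k$ supplies an MF limit.

**Step 2: A good event and the choice of $m$.** Consider the event that:

1. $0<\iota\le n^{-1/3}$;
2. $\sum_k\hat m_kQ(2^k)\le Km$;
3. no type with $2^k>2\log n$ is present;
4. $\hat m_k\ge m_k/2$ whenever $m_k\ge n^{-1/2}$.

The first condition has probability $1/2-o(1)$, by the central limit theorem. The second has probability at least $0.99$, by Markov's inequality. The third fails with probability at most $2/n$. The fourth fails with probability $O(n^{-1/2}\log\log n)$, by Chebyshev's inequality. The event thus has probability at least $0.45$, uniformly in $m$. We work on it from now on. Note that $1/n\le\iota\le T^{-L}$.

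The initial risk is at most $K$, independently of $m$. On $[0,T]$, the energy bound (1) gives $|w_i|\le KR$ for $i\ge3$ and $|H_i|\le KR$ for $i\ge2$. In particular $|\Delta_2|\le|S|\le K\Theta/T$. Integrating in time,
$$|I|,\ |J|,\ |A^{(k)}-Q(2^k)|\le K\Theta .$$
Hence $M:=\sum_k\hat m_k|A^{(k)}|$ satisfies $|S|M\le K_1mT^{L-1}$, with $K_1\ge1$ independent of $m$. We choose $m=T^{1-L}/(2K_1)$, so that
$$|S|M\le1/2 .\tag{7}$$

**Step 3: Monotonicity.** Consider the initial part of $[0,T]$ on which all $w_i\ge1$. There $\alpha_a,\beta\ge0$. By (7), the upper activations act linearly on the inputs $e_2$ and $e_3$. Consequently
$$\alpha_2,\alpha_3\ge\frac{\nu S}{1+e^{1/2}}\ge\frac S{10}.$$
By (5) and (7), $SH_2(-e_3)\le KT^{L-1}\iota+1/2\le1$. Thus
$$\beta=\frac{S^2}{T}H_2(-e_3)_+\le\frac ST .\tag{8}$$
It follows that $\Phi_t\ge S/20$ and $\Phi_t'\ge0$ on $[0,1]$, that $\Phi_t'(1)=0$, and that
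$$\Phi_t'(v)=\alpha_3v+\beta\quad\text{on }[0,\tfrac14],\qquad\Phi_t'(v)\ge S/50\quad\text{on }[\tfrac14,\tfrac12].\tag{9}$$
So $v_k$ stays in $[0,1]$, and both $v_k$ and $A^{(k)}$ are nondecreasing in time. Kamke's theorem, applied to (4), also gives $v_{k'}\le v_k$ for $k'\le k$.

**Step 4: Growth of the weights.** On the same interval, $H_2(e_1)\ge1-Km-K\Theta T^{-L}\ge1/2$. Therefore $\varphi(H_i(e_1))\ge1/2$ and $\varphi'(H_i(e_1))\ge\kappa/R$ for $2\le i<L$. At this input, $-\partial_2\ell\ge\kappa/R$.

The inputs $e_2,e_3$ contribute nonnegatively to $\dot w_i$, and $-e_3$ contributes at least $-1/T$. Hence
$$\dot w_i\ge\frac\kappa R\prod_{j>i}\frac{w_j}R-\frac1T,\qquad3\le i\le L .$$
Since $w_i(0)=2$, every $w_i$ stays above $1$, and Step 3 holds on all of $[0,T]$. Backward induction gives $w_i(t)\ge\kappa R\,(t/T)^{2^{L-i}}$. Together with $\dot A^{(k)}\ge S/20$, this yields
$$S\ge\kappa\Theta/T,\qquad A^{(k)}\ge\kappa\big(\Theta+Q(2^k)\big)\qquad\text{on }[T/2,T].\tag{10}$$

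**Step 5: Successive escapes.** Say that type $k$ has *escaped* if $v_k\ge1/2$. Suppose that all present types above $k$ have escaped, and put $\delta_k=\max(1/n,\hat m_{k+1})$.

While $v_k\le1/4$, equation (9) gives $J\le v_k$. The escaped types have $g=1$, and all others have $g\ge-v_k$. As $M\le1/2$, equation (5) implies
$$H_2(-e_3)\ge\delta_k-2v_k .$$
By (8), $\beta\ge S(\delta_k-2v_k)/T$. Combining this with both parts of (9), we find that until type $k$ escapes,
$$\dot v_k\ge\frac{A^{(k)}S}{50}\Big(v_k+\frac{\delta_k}T\Big).$$

The fourth condition of Step 2 gives $\delta_k\ge m_{k+1}^2/2$. Thus $\log(T/\delta_k)\le K(2^k+\log T)$. By (10), within $[T/2,T]$ type $k$ needs additional time at most
$$\frac{KT}\Theta\cdot\frac{2^k+\log T}{\Theta+Q(2^k)} .$$

Start at time $T/2$ and proceed downward from the highest present type. We have
$$\sum_{2^k\le2\log n}\frac{2^k}{\Theta+Q(2^k)}\le2F_T(2\log n)\le4F_T(\log n).$$
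Treating the types with $2^k<\log T$ separately, the total time is at most
$$\frac{KT}\Theta\Big(F_T(\log n)+\frac{\log^2T}\Theta\Big).$$
This is less than $T/2$ if the constant $\kappa$ in the theorem is small and $T$ is large. Every present type has therefore escaped by time $T$.

**Step 6: Concluding.** Since $m_0\ge n^{-1/2}$, we have $\hat m_0\ge m_0/2$. By (10),
$$H_L(T,e_3)\ge S\hat m_0A^{(0)}/8\ge\kappa mT^{L-1}.$$
The right side is a positive constant, which we call $4\eta$. Together with (6), this proves the theorem for gradient flow.

For fixed widths and initialization, the flow stays in a compact set, and the sample gradients are Lipschitz near it. Doob's and Gronwall's inequalities show that SGD converges to the flow in probability as $\epsilon\to0$. Averaging over the initialization gives the stated probabilities. ∎

## 6 A Fixed Network with $\tanh$ Activations

The problem in Theorem 3 depends on $T$. We now give a single problem, with standard activations, that nearly attains the horizon at all large widths.

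Let every activation be $\tanh$, and let $\ell(y,h)=e^{-h^2}$. This is the squared error of a Gaussian output unit against the label $0$. The input is $e_2\in\mathbb R^2$ with probability $1/2$. Otherwise it is $\xi e_1$, where
$$\mathbb P(\xi=2^{-k})=\frac1{k(k+1)},\qquad k\ge1 .$$
The first-layer weights are i.i.d. and uniform on $\{(1,1),(1,-1)\}$. All other weights start at $1$, and all hidden widths equal $n$.

**Theorem 9.** *The MF limit satisfies $H_L(t,e_2)=0$ for all $t$. Under gradient flow, with probability tending to one as $n\to\infty$,*
$$|\mathbf H_L(t,e_2)|\ge\kappa\qquad\text{for all }t\ge K(\log n)^{1/L}(\log\log n)^2 .$$

By Theorem 2, the same network follows its limit until time $\kappa(\log n)^{1/L}$.

*Proof.* **Step 1: Reduced equations.** The first layer has two groups, with fractions $\mu_\pm$, incoming weights $(u_\pm,v_\pm)$ and outgoing weights $A_\pm$. Define $w_i$ and $S$ as in Section 5, and put
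$$\beta=-\tfrac12\Delta_2(e_2),\qquad\Psi_t(u)=-\tfrac12\mathbb E_\xi[\Delta_2(\xi e_1)\tanh(u\xi)].$$
Each group solves
$$\dot A=\Psi_t(u)+\beta\tanh v,\qquad\dot u=A\Psi_t'(u),\qquad\dot v=\beta A\tanh'v .$$
Let $h=H_2(e_2)=\sum_\pm\mu_\pm A_\pm\tanh v_\pm$. If $\mu_+=\mu_-$, the set where $A_+=A_-$, $u_+=u_-$ and $v_\pm=\pm1$ is invariant. This proves the claim about the MF limit.

At finite width, $\mu_+\ne\mu_-$ with probability tending to one. By symmetry assume $\mu_+>\mu_-$, so that $h(0)\ge\tanh(1)/n$. Let $\eta_0$ be the result of applying $\tanh$ to $1/16$ a total of $L-2$ times. If all $w_i\ge1$ and $0\le H_L\le\eta_0$, then $0\le H_i\le1/16$ for $i\ge2$. Let $\tau$ be the first time at which $H_L(e_2)\ge\eta_0$.

**Step 2: Instability.** Consider times before $\tau$ up to which $h,A_\pm,u_\pm,w_i$ are positive. Then $\beta,\Psi_t'\ge0$, and $w_i,u_\pm,v_\pm,A_+$ are nondecreasing. Kamke's theorem gives $A_+\ge A_-$ and $u_+\ge u_-$. Hence $\sum_\pm\mu_\pm\Psi_t(u_\pm)\tanh v_\pm\ge0$, and
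$$\dot h\ge\mu_+\beta\big(\tanh^2v_++A_+^2(\tanh'v_+)^2\big).$$
In particular, $\int_0^t\beta\le4h\le1/4$, so $A_-\ge3/4$. Positivity therefore persists until $\tau$.

Also $h\ge\frac12(\tanh v_+-\tanh1)$, which gives $\tanh v_+<0.9$. Since $\beta\ge\kappa S^2h$, we obtain
$$\dot h\ge\kappa(A_+S)^2h .\tag{11}$$

**Step 3: Growth.** Let $\Pi=u_+A_+S\ge1$. The energy bound gives $\Pi\le K(1+t)^{L/2}$. For $\xi\le1/\Pi$, all pre-activations at $\xi e_1$ lie in $[0,1]$, and $H_L(\xi e_1)\ge\kappa\Pi\xi$. Thus each factor $\theta\in\{u_+,A_+,w_3,\dots,w_L\}$ satisfies
$$\theta\dot\theta\ge\kappa\,\mathbb E_\xi\big[(\Pi\xi)^2\mathbf 1_{\{\xi\le1/\Pi\}}\big]\ge\frac\kappa{\log^2(2+t)} .$$
The second inequality uses one atom of $\xi$ in $[1/(4\Pi),1/\Pi]$. Hence $\theta^2\ge\kappa t/\log^2(2+t)$. Integrating (11), we obtain
$$t^L\le K\log n\cdot\log^{2L-2}(2+t)\qquad\text{for }t<\tau .$$
Therefore $\tau\le K(\log n)^{1/L}(\log\log n)^2$.

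**Step 4: Persistence.** The reduced system depends continuously on $\mu_+$, and $\mu_+\to1/2$. So $\tau\to\infty$ in probability. By Step 3, $H_L(\tau,\xi e_1)\to\infty$ for each $\xi>0$. The risk at time $\tau$ is then at most $\frac12e^{-\eta_0^2}+o(1)$. As the risk is nonincreasing, $|H_L(t,e_2)|\ge\eta_0/2$ for all $t\ge\tau$, with probability tending to one. ∎

## 7 Generalized Learning Dynamics

The general model of [NP20, Section 2] has Hilbert-valued weights and biases. With $\Xi_i=(\Delta_i,w_i,b_i,H_i,H_{i-1})$, its two passes are
$$H_1=\phi_1(w_1,x),\qquad H_i=\mathbb E_{C_{i-1}}\phi_i(w_i,b_i,H_{i-1}),$$
$$\Delta_L=\sigma_L^H(y,\phi_{L+1}(H_L),H_L),\qquad\Delta_{i-1}=\mathbb E_{C_i}\sigma^H_{i-1}(\Xi_i).$$
The gradients of $w_1,w_i,b_i$ are replaced by $\sigma_1^w(\Delta_1,w_1,x)$, $\sigma_i^w(\Xi_i)$ and $\mathbb E_{C_{i-1}}\sigma_i^b(\Xi_i)$. No risk needs to decrease.

We recall what is needed from [NP20, Assumptions 2 and 3]. The maps $\phi_1,\phi_{L+1},\sigma_1^w,\sigma_L^H$ are $K$-Lipschitz for fixed data. Also $|\sigma_L^H|\le K$ and $|\sigma_1^w|\le K(1+|\Delta_1|)$. On the region $|w_i|,|b_i|\le U$, $|\Delta_i|\le V$, where $U,V\ge1$, the other maps have the following sizes and Lipschitz constants, up to a factor $K$:

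| Map | Size | In $\Delta_i$ | In $(w_i,b_i)$ | In $(H_i,H_{i-1})$ |
|---|---|---|---|---|
| $\phi_i$ | $U$ | $0$ | $1$ | $U$ |
| $\sigma_i^w,\ \sigma_i^b$ | $V$ | $1$ | $1$ | $V$ |
| $\sigma_{i-1}^H$ | $UV$ | $U$ | $V$ | $UV$ |

We keep constant learning rates and independently sampled neurons. We take $\zeta=0$, assume that the initial weights and biases are bounded by $K_0$, and include the biases in $D$.

**Theorem 10.** *Every such model satisfies*
$$\mathcal E_T\le\rho\exp\big(KT^{2^L-1}\big).$$
*Conversely, there is a fixed model with an i.i.d. initialization such that, for $\epsilon=0$ and equal hidden widths $n$ large enough,*
$$\mathcal E_T\ge\kappa\qquad\text{whenever }T^{2^L-1}\ge K\log n .$$

*Proof.* **Upper bound.** Put $U_i=T^{2^{L-i}}$ and $V_i=\prod_{j>i}U_j=T^{2^{L-i}-1}$. Backward induction with the size bounds gives $|w_i|,|b_i|\le KU_i$ and $|\Delta_i|\le KV_i$ on $[0,T]$. These bounds hold for both the network and the limit.

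Let $r$ be the sum of the norms of the errors made when each MF expectation over a layer is replaced by its sample average. All summands are bounded by $KT^K$, so $\mathbb Er\le KT^K/\sqrt n$ as in Lemma 6. With $D_r=D+r$, the table gives
$$\|\delta H_i\|\le KU_i\|\delta H_{i-1}\|+KD_r,$$
and hence $\|\delta H_i\|\le KV_1D_r$. It then gives
$$\|\delta\Delta_{i-1}\|\le KU_i\|\delta\Delta_i\|+KU_iV_iV_1D_r,$$
and hence $\|\delta\Delta_i\|\le KV_iV_1D_r$. The updates therefore differ by at most $KV_1^2D_r=KT^{2^L-2}D_r$.

The decomposition (3) now needs no stopping, and it yields
$$\mathbb E\sup_{s\le t}D(s)\le KT^K\rho+KT^{2^L-2}\int_0^t\mathbb ED(s)\,ds .$$
Gronwall's inequality and the bound on $\delta H_L$ prove the claim.

**Lower bound.** Let $X$ be uniform on $\{-1,1\}$. Use scalar weights, no biases, and
$$\phi_1=w_1x,\quad\phi_i=w_i\tanh H_{i-1},\quad\sigma_L^H=1+\tanh H_L,\quad\sigma_{i-1}^H=\Delta_iw_i,\quad\sigma_i^w=-\Delta_i,\quad\sigma_1^w=-\Delta_1x .$$
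These maps satisfy the assumptions. Initialize the first layer with independent uniform signs, and all other weights with $1$.

Since $H_L$ is odd in $x$, we have $\dot w_i=\prod_{j>i}w_j$ for $i\ge2$. Thus $w_i\ge\kappa t^{2^{L-i}}$, and $\Pi=w_2\cdots w_L\ge\kappa t^{2^{L-1}-1}$. All first-layer weights move by a common amount $v$, with $\dot v=\Pi\tanh H_L(1)$. In the MF limit, $v=0$ and $H_L=0$ at all times.

At finite width, the fractions $\mu_\pm$ of the two signs differ with probability tending to one. Assume $\mu_+>\mu_-$, and put
$$h=\mu_+\tanh(v+1)+\mu_-\tanh(v-1).$$
Then $h(0)\ge\tanh(1)/n$, and $v,h,H_L(1)$ increase. While $H_L(1)\le\eta_0$, we have $h\le1/16$ and $\tanh(v+1)<0.9$, as in Section 6. Also $H_L(1)\ge\kappa\Pi h$. Therefore
$$\dot h\ge\kappa\Pi^2h\ge\kappa t^{2^L-2}h .$$
So $H_L(1)\ge\eta_0$ once $t^{2^L-1}\ge K\log n$. ∎

## 8 Further discussions

### 8.1 Two-layer neural networks

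Long horizons are possible under additional structure. Glasgow, Wu and Bruna [GWB25] go beyond logarithmic time for single-index models, and Glasgow and Bruna [GB26] obtain uniform-in-time bounds when the limiting loss decays quickly. Wang and Yang [WY27] show that slow decay can force a width exponential in a power of the inverse accuracy. Their output weights are fixed, so errors grow at most exponentially in time. Petit, Poon and Peyré [PPP26] prove well-posedness and stability for shallow models with sub-Gaussian initializations.

### 8.2 Multilayer neural networks

The model and the coupling come from [NP20], and the coupling goes back to Sznitman [Szn91]. The upper bound $t^{2^{L-i}}$ on the weights in Section 7 appears in the proof of [NP20, Lemma 8]. Pham and Nguyen [PN21] identify the multilayer fluctuations at fixed times. We know of no earlier lower bound on the width whose exponent in $T$ grows with the depth, or of a matching upper bound.

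### 8.3 Techniques

The energy bound (1) is standard. E and Wojtowytsch [EW20] use such a bound to control path norms of deep networks. Optimizing the Hölder exponent in Section 4.3 is Yudovich's method for the Euler equations [Yud95]. Amplifying sampling noise near an unstable equilibrium is the mechanism of Han-Kwan and Nguyen [HN16]. The construction in [WY27] also starts from a signed sampling imbalance and prescribes an activation on disjoint intervals. In our examples, training itself increases the rate of instability, and the upper bounds show that it does so at the largest possible order.

### 8.4 Scope of the lower bounds

Our results concern the worst case at each fixed depth. The examples have discrete initializations and identical neurons within each upper layer, and they are analyzed for gradient flow or small steps. The example of Theorem 3 depends on $T$, while that of Theorem 9 has a loss that is non-convex in $H_L$. We do not determine the horizon for a typical data set with Gaussian weights. The examples show that a guarantee beyond $(\log n)^{1/L}$ needs hypotheses beyond Assumptions 1 and 2, even for convex losses and i.i.d. initializations.
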